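# On Kaiser's existence criterion for convex multiple integrals of linear growth

Claude

*Autonomous unpublished manuscript*

Let $f$ be convex, nondecreasing and of linear growth, and let $\omega$ be a modulus of continuity with $\omega(t)/t$ nonincreasing. We consider the Dirichlet problem for $\int\phi(x)f(|\nabla u|)dx$ on a bounded Lipschitz domain. It has an optimal solution in $W^{1,1}$, for all smooth boundary data and all positive weights $\phi$ with modulus of continuity $O(\omega)$, if and only if a one-dimensional integral condition of Kaiser's type holds. The condition is the same for all dimensions of the domain and the target. It remains sufficient for nonradial convex integrands of linear growth, and it has a periodic counterpart for semiconcave weights. The method, which rests on Lagrange duality, also gives higher integrability. In particular, relaxed minimizers of autonomous $\mu$-elliptic integrals of linear growth belong to $W^{1,p}_{loc}$ for some $p>1$ whenever $\mu<3$, with no boundedness assumption.

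## 1 Introduction

For a continuous function $\phi>0$ with minimum $\phi_0$, and for $d\in\mathbb R$, consider
$$(P_K)\quad \inf\Big\{\int_0^1\phi(t)\sqrt{1+U^2(t)}\,dt:\ U\in L^1(0,1),\ \int_0^1U(t)\,dt=d\Big\}.$$
Tonelli's theorem does not apply, because the integrand grows only linearly. P. Kaiser settled the existence question for smooth $\phi$, and E.J. Balder removed the smoothness assumption.

**Theorem 1.1 ([13, 2])** *The infimum in $(P_K)$ is attained if and only if*
$$|d|\le\int_0^1\frac{\phi_0}{\sqrt{\phi^2(t)-\phi_0^2}}\,dt.$$

More general one-dimensional integrands were treated by P. Brandi [7] and C. Marcelli [14]. Balder [2] traced such criteria to a multiplier rule for Lyapunov type problems, which have finitely many integral constraints. In several variables the requirement that $U$ be a gradient amounts to infinitely many constraints, and the multiplier becomes an unknown divergence-free field. We show that Kaiser's integral nevertheless decides the existence question for entire classes of weights.

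Let $f:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $f(s)/s\to1$ as $s\to\infty$. Write $f'$ for its right derivative and put
$$k_f(r):=\min\{s\ge0: f'(s)\ge1-r\},\qquad r>0.$$
For $f(s)=\sqrt{1+s^2}$ the integral in Theorem 1.1 is $\int_0^1k_f(1-\phi_0/\phi(t))\,dt$.

A *modulus of order* $l$, where $l=1$ or $2$, is a continuous nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$ and for which $\omega(t)/t^l$ is nonincreasing. A pair $(k,\omega)$ satisfies *Kaiser's condition* if
$$\int_0^1k(C\omega(t))\,dt=+\infty\quad\text{for every }C>0. \tag{K}$$

Let $n,N\ge1$ be arbitrary, let $\Omega\subset\mathbb R^n$ be any bounded Lipschitz domain, and give $\mathbb M:=\mathbb R^{N\times n}$ the Euclidean norm. Our main result concerns
$$(P_D)\quad\inf\Big\{\int_\Omega\phi(x)f(|\nabla u|)\,dx:\ u\in u_0+W^{1,1}_0(\Omega;\mathbb R^N)\Big\}.$$

**Theorem 1.2 (Dirichlet problem)** *Let $\omega$ be a modulus of order 1. The following are equivalent:*

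*(a) $(k_f,\omega)$ satisfies (K).*

*(b) $(P_D)$ has an optimal solution for every $u_0\in C^\infty(\mathbb R^n;\mathbb R^N)$ and every $\phi:\bar\Omega\to(0,\infty)$ such that $|\phi(x)-\phi(y)|\le C\omega(|x-y|)$ for some $C$.*

*(c) Statement (b) holds with $u_0$ restricted to linear maps.*

Neither differentiability nor strict convexity of $f$ is required. Theorem 3.1 proves sufficiency for general convex integrands $F(x,\xi)$ of linear growth and for rougher boundary data. Necessity is claimed only for the radial integrands above.

Kaiser's own integrand fails (K) for every modulus of order 1. It is covered by the periodic problem on $\mathbb T^n:=\mathbb R^n/\mathbb Z^n$, which for this integrand and $n=N=1$ is $(P_K)$:
$$(P_T)\quad\inf\Big\{\int_{\mathbb T^n}\phi(x)f(|d+\nabla w|)\,dx:\ w\in W^{1,1}(\mathbb T^n;\mathbb R^N)\Big\}.$$

**Theorem 1.3 (periodic problem)** *Let $\omega$ be a modulus of order 2. Then $(k_f,\omega)$ satisfies (K) if and only if $(P_T)$ has an optimal solution for every $d\in\mathbb M$ and every continuous $\phi:\mathbb T^n\to(0,\infty)$ such that $\phi(x+h)+\phi(x-h)-2\phi(x)\le C\omega(|h|)$ for some $C$.*

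The closest predecessor of Theorem 1.2 is due to L. Beck, M. Bulíček and E. Maringová [3]. They treat $N=1$, $\phi\equiv1$ and a class of strictly convex $f\in C^2$. Using barriers, they show that Lipschitz solutions exist for all regular domains and data exactly when $\int^\infty sf''(s)ds=\infty$. This is (K) for $\omega(t)=t$. For systems, D. Meyer [15] proved that relaxed minimizers attain their boundary values on uniformly convex parts of the boundary, under structural conditions on an autonomous integrand. One-dimensional examples in which a coefficient causes a jump are in [11, 10].

Most other work concerns interior regularity of relaxed minimizers under $\mu$-ellipticity, that is, under the bounds in Corollary 4.2. For autonomous integrands and $n\ge3$, membership of $W^{1,p}_{loc}$ with $p>1$ is known for $\mu<1+2/n$, and for $\mu<3$ if the minimizer is locally bounded; see [6, 5, 4] and the account in [9]. Recently L. Fussangel, F. Gmeineder and H.T. Nguyen [9] obtained $W^{1,1}$-regularity for $\mu\le3$ without boundedness, by a method that avoids higher integrability. For $\mu>3$ even $W^{1,1}$-regularity fails [12]. For $\alpha$-Hölder coefficients, $\alpha<1$, higher integrability is proved in [10] when $\mu<1+\alpha/n$. In section 4 we obtain higher integrability, without boundedness, in the ranges $\mu<3$ and $\mu<1+\alpha$ respectively. In the second case it holds up to the boundary when the data satisfy (3.2).

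The proofs use Balder's multiplier rule quantitatively. Translating a minimizing sequence by a distance $t$ costs $O(\omega(t))$. If its gradients concentrate, the multiplier must therefore be within $O(\omega(t))$ of saturation on a set of measure at least $ct$. By the minimum principle, a fixed integrable function is at least $k(C\omega(t))$ on that set, and this contradicts (K). Comparison with translates and estimation of the duality gap are established devices; see G. Savaré [17] and F. Santambrogio [16].

## 2 Duality and concentration for Lyapunov type problems

Let $T$ be $\Omega$ or $\mathbb T^n$. From now on $F:\bar T\times\mathbb M\to\mathbb R$ is continuous, convex in its second variable, and such that
$$a|\xi|\le F(x,\xi)\le L(1+|\xi|) \tag{2.1}$$
with $0<a\le L$. Then $F(x,\cdot)$ is $L$-Lipschitz. Its subdifferential is denoted by $\partial F(x,\cdot)$ and its recession function by $F^\infty(x,P):=\lim_{s\to\infty}F(x,sP)/s$. For $r>0$ define
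$$k_F(r):=\inf\{|\xi|:\ F^\infty(x,P)-p\cdot P\le r\text{ for some }x\in\bar T,\ p\in\partial F(x,\xi),\ |P|=1\}.$$
This function is nonincreasing, and it is finite (take $\xi=sP$ with $s$ large).

We write $|A|$ for the Lebesgue measure of a set $A$ and $B_r(x)$ for open balls. The letters $c,C$ denote positive constants independent of the running parameters $j,h,s,t$.

**Example 2.1** (a) After addition of a constant, $F(x,\xi)=\phi(x)f(|\xi|)$ satisfies (2.1). Here $F^\infty(x,P)=\phi(x)|P|$, and $|p|\le\phi(x)f'(|\xi|)$ for $p\in\partial F(x,\xi)$. Hence $k_F(r)\ge k_f(r/\min\phi)$, so (K) passes from $k_f$ to $k_F$.

(b) Suppose that $F(x,\cdot)\in C^2$ and that, for some $\lambda>0$ and $\mu>1$,
$$D^2_\xi F(x,\xi)[P,P]\ge\lambda(1+|\xi|)^{-\mu}|P|^2. \tag{2.2}$$
For $|P|=1$, integration along the ray $\xi+sP$ gives
$$F^\infty(x,P)-D_\xi F(x,\xi)\cdot P\ge\frac{\lambda}{\mu-1}(1+|\xi|)^{1-\mu}.$$
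So $k_F(r)\ge cr^{-1/(\mu-1)}-1$, and $(k_F,t^\alpha)$ satisfies (K) if $\mu\le1+\alpha$.

Let $V$ be a linear subspace of $L^1(T;\mathbb M)$, let $Z\in L^1(T;\mathbb M)$, and consider
$$(P_V)\quad\iota:=\inf\{I(U):U\in Z+V\},\qquad I(U):=\int_TF(x,U(x))\,dx.$$
The next result is the standard convex counterpart, for infinitely many constraints, of [2, Theorem 2.2 and Remark 2.4]. It does not assume that $(P_V)$ has an optimal solution.

**Theorem 2.2 (multiplier rule)** *There is a Borel function $\sigma:T\to\mathbb M$, with $|\sigma|\le L$ and $\int_T\sigma\cdot W=0$ for all $W\in V$, which has the following properties.*

*(i) The function $m(x):=\inf_\xi(F(x,\xi)-\sigma(x)\cdot\xi)$ is integrable, and the excess*
$$E(x,\xi):=F(x,\xi)-\sigma(x)\cdot\xi-m(x)\ge0$$
*satisfies*
$$\int_TE(x,U(x))\,dx=I(U)-\iota\quad\text{for all }U\in Z+V. \tag{2.3}$$

*(ii) Let $\delta(x):=\min_{|P|=1}(F^\infty(x,P)-\sigma(x)\cdot P)$. Then $\delta\ge0$ a.e., and there is $g\in L^1(T)$, $g\ge0$, such that for a.e. $x$ and all $r>0$*
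$$\delta(x)\le r\ \Longrightarrow\ g(x)\ge k_F(r). \tag{2.4}$$

PROOF. The functional $I$ is convex and Lipschitz on $L^1$. So $\{(U,r):I(U)<r\}$ is open and convex, and it is disjoint from $(Z+V)\times\{\iota\}$. By the separation theorem there is a nonzero pair $(\sigma,\lambda_0)\in L^\infty\times\mathbb R$ with
$$\lambda_0r-\int_T\sigma\cdot U\ge\lambda_0\iota-\int_T\sigma\cdot(Z+W)\quad\text{whenever }I(U)<r,\ W\in V.$$
It follows that $\sigma$ annihilates $V$ and that $\lambda_0\ge0$. Since $I$ is finite everywhere, $\lambda_0=0$ would force $\sigma=0$. So we may take $\lambda_0=1$. Then
$$\iota-\int_T\sigma\cdot Z=\inf_{U\in L^1}\int_T(F(x,U)-\sigma\cdot U)\,dx=\int_Tm\,dx.$$
In the first identity, $\le$ is the separation inequality and $\ge$ follows by taking $U\in Z+V$. The second is the interchange of infimum and integral over a decomposable space [2, Theorem 2.8]. As $m\le L$, this proves (i). Finiteness of $m(x)$ implies $|\sigma(x)|\le L$ and $\delta(x)\ge0$.

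Let $(U_j)$ be a minimizing sequence. By (2.3) we may assume $E(x,U_j(x))\to0$ a.e. By (2.1) and Fatou's lemma, $g:=\liminf_j|U_j|$ is integrable. For a.e. $x$ the sequence $(U_j(x))$ thus has a cluster point $\xi$ with $|\xi|=g(x)$ and $E(x,\xi)=0$. The latter means $\sigma(x)\in\partial F(x,\xi)$, so (2.4) follows from the definition of $k_F$. Q.E.D.

We set $E:=0$ and $\delta:=0$ outside $T$ and on the null set where $m=-\infty$. Then for every $x$ the function $E(x,\cdot)$ is convex, nonnegative and $2L$-Lipschitz, and $E^\infty(x,P)\ge\delta(x)|P|$.

For the rest of this section let $(U_j)$ be bounded in $L^1(T;\mathbb M)$ and extended by zero outside $T$. Suppose that
$$U_j\,dx\ \overset{*}{\rightharpoonup}\ U\,dx+P\,\nu$$
as measures on $\mathbb R^n$ (or $\mathbb T^n$), where $\nu\ge0$ is singular and $|P|=1$. The measure $\nu$ lives on $\bar T$ and may charge $\partial\Omega$. Let $X$ be a ball in $\mathbb R^n$ (or $X=\mathbb T^n$).

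**Theorem 2.3 (absence of concentration)** *Suppose that $\nu$ vanishes on $\mathcal H^{n-1}$-null sets and that $(k_F,\omega)$ satisfies (K) for a modulus $\omega$. Suppose also that there are a ball $\Gamma\subset B_1(0)$, constants $C_0>0$ and $t_0\in(0,1/4]$, and numbers $\varepsilon_j\to0$ such that, for all $0<t\le t_0$ and $h\in t\Gamma$,*
$$(X\cap\bar T)+h\subset T,\qquad\int_{X\cap T}E(x+h,U_j(x))\,dx\le\varepsilon_j+C_0\omega(t). \tag{2.5}$$
*Then $\nu(X)=0$. Moreover, the averages $E_t(x,\xi):=|t\Gamma|^{-1}\int_{t\Gamma}E(x+h,\xi)\,dh$ satisfy*
$$\int_{X\cap T}E_t(x,U(x))\,dx\le C_0\omega(t),\qquad0<t\le t_0. \tag{2.6}$$

The proof uses the following form of Reshetnyak's lower semicontinuity theorem.

**Lemma 2.4** *If $H:X\times\mathbb M\to[0,\infty)$ is continuous and convex in its second variable, then*
$$\int_{X\cap T}H(x,U)\,dx+\int_XH^\infty(x,P)\,d\nu\le\liminf_j\int_{X\cap T}H(x,U_j)\,dx.$$
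*Here $X$ may be any bounded open set.*

PROOF. Apply [1, Theorem 2.38] to the vector measures $(U_j,1_T)\,dx$ on $X$. Use the integrand equal to $\tau H(x,\xi/\tau)$ for $\tau>0$, to $H^\infty(x,\xi)$ for $\tau=0$, and to $+\infty$ for $\tau<0$. It is nonnegative, convex and positively homogeneous in $(\xi,\tau)$. It is also jointly lower semicontinuous, because on $\{\tau\ge0\}$ it is the supremum over $s>0$ of the continuous functions $(\tau+s)H(x,\xi/(\tau+s))-sH(x,0)$. Q.E.D.

PROOF OF THEOREM 2.3. Each $E(\cdot,\xi)$ is integrable and $E$ is uniformly Lipschitz in $\xi$, so $E_t$ is continuous. By dominated convergence,
$$E_t^\infty(x,P)\ge\frac1{|t\Gamma|}\int_{t\Gamma}\delta(x+h)\,dh\quad\text{for }|P|=1.$$
Average (2.5) over $h\in t\Gamma$ and apply Lemma 2.4 to $H=E_t$. This gives (2.6), and also
$$\int_X\frac1{|t\Gamma|}\int_{t\Gamma}\delta(x+h)\,dh\,\nu(dx)\le C_0\omega(t). \tag{2.7}$$

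Suppose that $\nu(X)>0$. The set where $\limsup_{r\to0}r^{1-n}\nu(B_r(x))=\infty$ is $\mathcal H^{n-1}$-null [1, Theorem 2.56], hence $\nu$-null. So there are a Borel set $A\subset X\cap\bar T$ with $\nu(A)>0$ and a constant $M$ such that $\nu(B_r(x))\le Mr^{n-1}$ for all $x\in A$ and $0<r\le1$. Consequently,
$$\nu(A\cap B_t(y))\le M(2t)^{n-1}\quad\text{for every }y\text{ and every }t\le t_0.$$

Put $C_1:=2C_0/\nu(A)$ and $S_t:=\{y\in T:\delta(y)\le C_1\omega(t)\}$. Since $A+t\Gamma\subset T$, Chebyshev's inequality applied to (2.7), followed by Fubini's theorem, gives
$$\frac{\nu(A)}2\le\int_A\frac1{|t\Gamma|}\int_{t\Gamma}1_{S_t}(x+h)\,dh\,\nu(dx)=\frac1{t^n|\Gamma|}\int_{S_t}\nu(A\cap(y-t\Gamma))\,dy\le\frac{2^{n-1}M}{t|\Gamma|}|S_t|.$$
Thus $|S_t|\ge ct$ for $0<t\le t_0$.

By (2.4), $g\ge k_F(C_1\omega(t))$ a.e. on $S_t$. So $k_F(C_1\omega(t))>s$ implies $|\{g>s\}|\ge ct$, and therefore
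$$|\{g>s\}|\ge c\,|\{t\in(0,t_0]:k_F(C_1\omega(t))>s\}|\quad\text{for all }s>0.$$
Integration over $s$ yields
$$\int_Tg\,dx\ge c\int_0^{t_0}k_F(C_1\omega(t))\,dt.$$
The right side is infinite by (K), since $k_F(C_1\omega(t))$ is bounded on $[t_0,1]$. This contradicts $g\in L^1(T)$. Q.E.D.

## 3 Existence characterization for the Dirichlet and periodic problems

Let $T=\Omega$, let $F$ be as in section 2 and let $u_0\in W^{1,1}(\mathbb R^n;\mathbb R^N)$. The problem
$$(P_F)\quad\inf\{J(u):u\in u_0+W^{1,1}_0(\Omega;\mathbb R^N)\},\qquad J(u):=I(\nabla u),$$
is $(P_V)$ with $Z:=\nabla u_0$ and $V:=\nabla W^{1,1}_0(\Omega;\mathbb R^N)$.

A *generalized solution* is an $L^1$-limit of a minimizing sequence. Generalized solutions exist by (2.1) and compactness in $BV$. They are exactly the minimizers of the usual Lebesgue–Serrin relaxation, called relaxed or BV minimizers in [5, 9, 10].

**Theorem 3.1** *Let $\omega$ be a modulus of order 1 such that $(k_F,\omega)$ satisfies (K). Suppose that*
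$$|F(x,\xi)-F(y,\xi)|\le C\omega(|x-y|)(1+|\xi|)\quad\text{for }x,y\in\bar\Omega,\ \xi\in\mathbb M, \tag{3.1}$$
$$\|\nabla u_0(\cdot+h)-\nabla u_0\|_{L^1(\mathbb R^n)}\le C\omega(|h|)\quad\text{for }h\in\mathbb R^n. \tag{3.2}$$
*Then every generalized solution belongs to $u_0+W^{1,1}_0(\Omega;\mathbb R^N)$ and is an optimal solution of $(P_F)$. If each $F(x,\cdot)$ is strictly convex, the optimal solution is unique and every minimizing sequence converges to it in the norm of $W^{1,1}$.*

Before the proof we evaluate (K) in some cases.

**Example 3.2** (a) We have $k_f(r)>s$ if and only if $r<1-f'(s)$. Hence $\int_0^1k_f(r)dr=\int_0^\infty(1-f'(s))ds$. So $(P_D)$ is solvable for all positive Lipschitz weights and all smooth data if and only if $s-f(s)\to\infty$.

(b) Let $1-f'(s)$ be comparable to $(\log s)^{-\beta}$ for large $s$, and let $\omega(t)=(\log(1/t))^{-\gamma}$ for small $t$, where $\beta,\gamma>0$. Then (K) holds if and only if $\gamma>\beta$. Here $f$ may be piecewise affine, and the weights need not be Dini continuous.

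(c) For $f(s)=\sqrt{1+s^2}$ we have $k_f(r)\sim(2r)^{-1/2}$ as $r\to0$. The condition in Theorem 1.3 is then $\int_0^1\omega(t)^{-1/2}dt=\infty$. If $\omega(t)=t^2\log^\beta(1/t)$ near $0$, with $\beta\ge0$, this means $\beta\le2$.

We now set up local translations. Fix $x_0\in\bar\Omega$. Since $\Omega$ is a Lipschitz domain, there are $R>0$, a ball $\Gamma\subset B_1(0)$ and $t_0\in(0,1/4]$ such that
$$(\bar\Omega\cap B_{2R}(x_0))+t\Gamma\subset\Omega\quad\text{for }0<t\le t_0.$$
Put $X:=B_R(x_0)$. Choose $\eta\in C_c^\infty(B_{2R}(x_0))$ with $0\le\eta\le1$ and $\eta=1$ on $X$, and decrease $t_0$ so that $t_0\|\nabla\eta\|_\infty\le1/2$. For $|h|\le t_0$,
$$\Phi_h(x):=x+\eta(x)h$$
is a diffeomorphism of $\mathbb R^n$ with Jacobian $1+h\cdot\nabla\eta\ge1/2$. If $h\in t\Gamma$ and $t\le t_0$, it maps $\Omega$ into $\Omega$.

**Lemma 3.3** *Let (3.1) and (3.2) hold for a modulus $\omega$ of order 1. Then (2.5) holds with $U_j:=1_\Omega\nabla u_j$ for every minimizing sequence $(u_j)$ of $(P_F)$.*

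PROOF. Let $h\in t\Gamma$ with $t\le t_0$. By (3.2), the mollification $Z_t$ of $Z$ at scale $t$ satisfies
$$\|Z-Z_t\|_1+t\|\nabla Z_t\|_1\le C\omega(t).$$
The maps $\Phi_{sh}$, $0\le s\le1$, have Jacobians at least $1/2$. Therefore
$$\|Z\circ\Phi_h-Z\|_1\le3\|Z-Z_t\|_1+2t\|\nabla Z_t\|_1\le C\omega(t). \tag{3.3}$$

Extend $w_j:=u_j-u_0$ by zero and put $v:=u_0+w_j\circ\Phi_h^{-1}$. This function is feasible because $\Phi_h(\Omega)\subset\Omega$. Let
$$G(y,\xi):=F(y,Z(y)+\xi)-F(y,Z(y)).$$
It is $L$-Lipschitz in $\xi$ and vanishes for $\xi=0$. A change of variables and (3.1) give
$$\begin{aligned}J(v)-J(u_j)&=\int_\Omega\big[G(\Phi_h,\nabla w_j(D\Phi_h)^{-1})\det D\Phi_h-G(x,\nabla w_j)\big]dx\\&\le Ct\|\nabla w_j\|_1+C\omega(t)\int_\Omega(1+|Z|+|\nabla w_j|)\,dx+2L\|Z\circ\Phi_h-Z\|_1.\end{aligned}$$
This is at most $C\omega(t)$, by (2.1), (3.3) and $t\le\omega(t)/\omega(1)$.

For a.e. $x\in X\cap\Omega$ we have $\nabla v(x+h)=\nabla u_j(x)+Z(x+h)-Z(x)$. Since $E$ is nonnegative and $2L$-Lipschitz, (2.3) gives
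$$\int_{X\cap\Omega}E(x+h,\nabla u_j(x))\,dx\le J(v)-\iota+2L\|Z(\cdot+h)-Z\|_1\le J(u_j)-\iota+C\omega(t).$$
Q.E.D.

PROOF OF THEOREM 3.1. Let $(u_j)$ be a minimizing sequence with $u_j\to u$ in $L^1$. Let $w$ be the extension of $u-u_0$ by zero. Then $w\in BV(\mathbb R^n;\mathbb R^N)$ and
$$1_\Omega\nabla u_j\,dx\ \overset{*}{\rightharpoonup}\ 1_\Omega Z\,dx+Dw\quad\text{on }\mathbb R^n.$$
So $\nu=|D^sw|$, and this measure vanishes on $\mathcal H^{n-1}$-null sets [1, Lemma 3.76]. By Lemma 3.3 and Theorem 2.3, $\nu$ vanishes near every point of $\bar\Omega$. Hence $w\in W^{1,1}(\mathbb R^n;\mathbb R^N)$. As $w$ vanishes outside the Lipschitz domain $\Omega$, it belongs to $W^{1,1}_0(\Omega;\mathbb R^N)$. Lemma 2.4 with $X=\Omega$ and $H=F$ gives $J(u)\le\iota$, so $u$ is optimal.

Now assume strict convexity. Uniqueness is then clear. By (2.3), $\nabla u(x)$ is the unique zero of $E(x,\cdot)$ for a.e. $x$. Every minimizing sequence has a subsequence with $E(x,\nabla u_j(x))\to0$ a.e. A convex function on $\mathbb M$ with a unique minimum point has bounded sublevel sets, so $\nabla u_j\to\nabla u$ a.e. along this subsequence. Since $J(u_j)\to J(u)$, Scheffé's lemma shows that $F(\cdot,\nabla u_j)$ converges in $L^1$. By (2.1) and Vitali's theorem, $\nabla u_j\to\nabla u$ in $L^1$. This applies to every subsequence, so the whole sequence converges, and Poincaré's inequality completes the proof. Q.E.D.

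Next we prepare the necessity proofs. Suppose that $\int_0^1k_f(C_2\omega(t))dt<\infty$ for some $C_2>0$. Define
$$\theta(t):=2C_2\omega(t),\qquad q(t):=k_f\Big(\frac{\theta(t)}{1+\theta(t)}\Big),\qquad Q(t):=\int_0^tq(s)\,ds.$$
The function $q$ is nonincreasing, and $q(t)\le k_f(C_2\omega(t))$ for small $t$. So $Q$ is finite. By the definition of $k_f$, we have $f'<1/(1+\theta(t))$ on $[0,q(t))$ and $f'\ge1/(1+\theta(t))$ on $[q(t),\infty)$. Hence
$$f(s)\ge f(q(t))+\frac{s-q(t)}{1+\theta(t)}\quad\text{for all }s\ge0,\ t>0. \tag{3.4}$$
We shall compare a solution with a barrier whose flux is maximal along an interior surface, in the manner of P. Concus and R. Finn [8].

PROOF OF THEOREM 1.2. $(a)\Rightarrow(b)$: A smooth $u_0$ satisfies (3.2) once it is cut off outside a neighborhood of $\bar\Omega$. So Example 2.1(a) and Theorem 3.1 apply. The implication $(b)\Rightarrow(c)$ is trivial.

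$(c)\Rightarrow(a)$: Suppose that (K) fails, and let $\theta,q,Q$ be as above. We construct a weight and linear data for which $(P_D)$ has no optimal solution. Adding a constant to $u_0$ is immaterial, so we may translate and assume $B_{2R}(0)\subset\Omega$.

Write $x=(x_1,x')$. Choose a smooth $\psi:\mathbb R^{n-1}\to[0,1]$ with $\psi=0$ for $|x'|\le R/2$ and $\psi=1$ for $|x'|\ge R$; if $n=1$, take $\psi=0$. For $0<\varepsilon\le R$ put
$$A_\pm:=\{x:\pm x_1>\varepsilon\psi(x')\},\qquad\Omega_\pm:=\Omega\cap A_\pm,\qquad\rho(x):=\operatorname{dist}(x,\mathbb R^n\setminus(A_+\cup A_-)).$$
The sets $\Omega_\pm$ contain the two halves of $B_{R/2}(0)$, whereas
$$\pm x_1\ge\varepsilon\quad\text{on }\partial\Omega\cap A_\pm. \tag{3.5}$$

For small $\varepsilon$ the signed distance to $\partial A_\pm$ is smooth on a fixed ball containing $\bar\Omega$, and it tends to $\pm x_1$ in $C^2$ there as $\varepsilon\to0$. Fix $\varepsilon$ so small that $|\Delta\rho|\le1/2$ and $\pm\partial_1\rho\ge1/2$ on the part of this ball in $A_\pm$. Then $q(\rho)\in L^1(\Omega_\pm)$. Define
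$$\phi:=e^\rho(1+\theta(\rho)).$$
The function $\rho$ is 1-Lipschitz, $\omega$ is subadditive, and $t\le C\omega(t)$ for bounded $t$. Hence $|\phi(x)-\phi(y)|\le C\omega(|x-y|)$ on $\bar\Omega$.

Let $Q_0:=\max_{\bar\Omega}Q(\rho)$, take $d>Q_0/\varepsilon$, and put $u_0(x):=(dx_1,0,\dots,0)$. Suppose that $(P_D)$ has an optimal solution $u$. Since $f$ is nondecreasing, the first component of $u$ is optimal for the scalar problem. So we may assume $N=1$.

On $\Omega_+$ define
$$v:=d\varepsilon-Q_0+Q(\rho),\qquad z:=\max(v-u,0),\qquad\tau:=e^\rho\nabla\rho.$$
Then $v,z\in W^{1,1}(\Omega_+)$ and $\operatorname{div}\tau=e^\rho(1+\Delta\rho)\ge1/2$. With $F(x,\xi):=\phi(x)f(|\xi|)$, inequality (3.4) gives
$$F(x,\xi)\ge F(x,\nabla v)+e^\rho(|\xi|-q(\rho))\ge F(x,\nabla v)+\tau\cdot(\xi-\nabla v).$$
Taking $\xi=\nabla u$ on $\{z>0\}$, we find
$$F(x,\nabla u+\nabla z)-F(x,\nabla u)\le\tau\cdot\nabla z\quad\text{a.e. on }\Omega_+. \tag{3.6}$$

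For $t>0$ let $\chi:=\min(1,\max(\rho/t-1,0))$ on $\Omega_+$ and $\chi:=0$ elsewhere in $\Omega$. By (3.5) and $v\le d\varepsilon$, the function $\chi z$ has zero trace on $\partial\Omega$. So $u+\chi z$ is feasible. Also, $\phi|\nabla\chi|\le(1+\theta(2t))\,\tau\cdot\nabla\chi$. Now $F(x,\cdot)$ is convex and $\phi(x)$-Lipschitz, so (3.6) and an integration by parts give
$$\begin{aligned}0\le J(u+\chi z)-J(u)&\le\int_{\Omega_+}(\chi\,\tau\cdot\nabla z+\phi z|\nabla\chi|)\,dx\\&\le\int_{\Omega_+}\chi\,\tau\cdot\nabla z\,dx-(1+\theta(2t))\int_{\Omega_+}\chi\,(\tau\cdot\nabla z+z\operatorname{div}\tau)\,dx.\end{aligned}$$
Letting $t\to0$, we obtain $\int_{\Omega_+}z\operatorname{div}\tau\le0$. Hence $z=0$, and so $u\ge d\varepsilon-Q_0>0$ a.e. on $\Omega_+$.

The same argument for $-u$ gives $u\le-(d\varepsilon-Q_0)$ a.e. on $\Omega_-$. Thus $u$ jumps across $\{x_1=0\}\cap B_{R/2}(0)$, which is impossible for $u\in W^{1,1}(\Omega)$. Q.E.D.

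PROOF OF THEOREM 1.3. Assume (K). Problem $(P_T)$ is $(P_V)$ with $T=\mathbb T^n$, $Z=d$ and $V=\nabla W^{1,1}(\mathbb T^n;\mathbb R^N)$. Take a minimizing sequence $U_j=d+\nabla w_j$, where $w_j$ has mean zero and converges in $L^1$ to some $w\in BV$. The translates $U_j(\cdot\mp h)$ are feasible, so (2.3) and the hypothesis on $\phi$ give
$$\int_T\big[E(x+h,U_j(x))+E(x-h,U_j(x))\big]dx\le2(I(U_j)-\iota)+C\omega(|h|).$$
Since $E\ge0$, (2.5) holds with $X=\mathbb T^n$ and $\Gamma=B_1(0)$. Theorem 2.3 shows that $w\in W^{1,1}$, and Lemma 2.4 shows that $w$ is optimal.

Now suppose that (K) fails, and let $\theta,q,Q$ be as before. Choose a smooth even function $\beta\ge0$ that equals 1 for $1/2\le|t|\le3/2$ and is supported in $1/4\le|t|\le7/4$. Define
$$\vartheta(t):=\sum_{i\ge1}\theta(2^{-i})\beta(2^it)\quad\text{for }|t|\le1/2,$$
and extend it periodically. It is constant near $\pm1/2$, hence smooth off the integers. At most three terms are nonzero at any point. Since $\omega$ has order 2, it follows that for $0<|t|\le1/2$
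$$\theta(|t|)\le\vartheta(t)\le C\omega(|t|),\qquad|\vartheta''(t)|\le C\omega(|t|)/t^2.$$
Therefore $|\vartheta(t+h)+\vartheta(t-h)-2\vartheta(t)|\le C\omega(|h|)$. To see this, use the bound on $\vartheta$ if $|t|\le2|h|$, and the bound on $\vartheta''$ otherwise.

Take $\phi:=1+2\vartheta(x_1)$, and let $d$ have the single nonzero entry $d_{11}$. Suppose that $w$ is optimal for $(P_T)$. By Jensen's inequality, $U(t):=d_{11}+\int\partial_1w^1(t,x')\,dx'$ minimizes $\int_{\mathbb T}\phi f(|U|)dt$ subject to $\int_{\mathbb T}U=d_{11}$. For this problem the multiplier of Theorem 2.2 is a constant $\sigma$ with $|\sigma|\le\min\phi=1$. By (2.3), $U(t)$ minimizes $\xi\mapsto\phi(t)f(|\xi|)-\sigma\xi$ for a.e. $t$.

If $0<|t|\le1/2$ and $|U(t)|>q(|t|)$, then by (3.4) replacing $U(t)$ with $q(|t|)\operatorname{sign}U(t)$ lowers this expression by at least
$$\Big(\frac{\phi(t)}{1+\theta(|t|)}-1\Big)(|U(t)|-q(|t|))>0.$$
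So $|U(t)|\le q(|t|)$ a.e., and $|d_{11}|\le2Q(1/2)$. For larger $|d_{11}|$ there is no optimal solution. Q.E.D.

## 4 Higher integrability of generalized solutions

We return to $(P_F)$. Under the ellipticity condition (2.2), estimate (2.6) gives more than absolute continuity. For Hölder exponents $\alpha>1$ we need the second order condition
$$F(x+h,\xi+\zeta)+F(x-h,\xi-\zeta)-2F(x,\xi)\le Ct^\alpha(1+|\xi|), \tag{4.1}$$
required for $x,x\pm h\in\Omega$, $|h|\le t\le1/2$ and $|\zeta|\le t|\xi|$. For $\alpha\le1$ it follows from (3.1) with $\omega(t)=t^\alpha$.

**Theorem 4.1** *Let $0<\alpha\le2$ and $1<\mu\le1+\alpha$. Let $F$ satisfy (2.1), (2.2), (4.1), and (3.1) with $\omega(t)=t^{\min(\alpha,1)}$. There is $\gamma>0$, depending only on $n,\alpha,\mu$ and $L/a$, such that the following holds with*
$$\Psi(s):=s^{1+\gamma}\ \text{ if }\mu<1+\alpha,\qquad\Psi(s):=s\log^\gamma(2+s)\ \text{ if }\mu=1+\alpha.$$

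*(i) If $\alpha\le1$ and $u_0$ satisfies (3.2) with $\omega(t)=t^\alpha$, then $(P_F)$ has a unique optimal solution $u$, and $\Psi(|\nabla u|)\in L^1(\Omega)$.*

*(ii) For arbitrary $u_0\in W^{1,1}$, every generalized solution $u$ belongs to $W^{1,1}(\Omega;\mathbb R^N)$, and $\Psi(|\nabla u|)\in L^1_{loc}(\Omega)$.*

**Corollary 4.2** *Let $F\in C^2(\mathbb M)$ be independent of $x$, satisfy (2.1), and be $\mu$-elliptic:*
$$\lambda(1+|\xi|)^{-\mu}|P|^2\le D^2F(\xi)[P,P]\le\Lambda(1+|\xi|)^{-1}|P|^2.$$
*If $1<\mu<3$, there is $p>1$ such that every generalized solution lies in $W^{1,p}_{loc}(\Omega;\mathbb R^N)$. If $\mu=3$, its gradient lies locally in $L\log^\gamma L$ for some $\gamma>0$.*

Indeed, the upper bound on $D^2F$ gives (4.1) with $\alpha=2$.

**Remark 4.3** The range of $\mu$ cannot be enlarged in Theorem 4.1(i), by Theorem 1.2, nor in Corollary 4.2, by [12]. We do not claim that $\gamma$ is optimal.

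The following lemma replaces the usual boundedness assumption. Its first step is K.-O. Widman's hole-filling argument [18], carried out in the target space.

**Lemma 4.4** *Let $\sigma$ be the multiplier of $(P_F)$. Let $w\in W^{1,1}_0(\Omega;\mathbb R^N)$ satisfy $\sigma\cdot\nabla w\ge a|\nabla w|-b$ a.e., where $0\le b\in L^r(\Omega)$ and $1<r<\infty$. Then there is $\kappa\in(0,1-1/r)$, depending only on $r$ and $L/a$, such that*
$$\int_\Omega\chi|\nabla w|\,dx\le C\|\chi\|_{W^{1,1}(\mathbb R^n)}^\kappa$$
*for all compactly supported Lipschitz functions $\chi:\mathbb R^n\to[0,1]$, with $C$ independent of $\chi$.*

PROOF. For $s\ge1$ define $\Theta_s:\mathbb R^N\to\mathbb R^N$ by
$$\Theta_s(y):=\begin{cases}y&\text{if }|y|\le s,\\(2s-|y|)\,y/|y|&\text{if }s<|y|\le2s,\\0&\text{if }|y|>2s.\end{cases}$$
This map is 1-Lipschitz and bounded by $s$. So $w_s:=\Theta_s\circ w$ belongs to $W^{1,1}_0$ and $|\nabla w_s|\le|\nabla w|$. Moreover, $\nabla w_s=\nabla w$ a.e. on $\{|w|\le s\}$ and $\nabla w_s=0$ a.e. on $\{|w|>2s\}$.

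Put $Y(s):=\int_{\{|w|>s\}}|\nabla w|\,dx$ and $r':=r/(r-1)$. From $\int_\Omega\sigma\cdot\nabla(w-w_s)=0$ we get
$$aY(2s)\le2L(Y(s)-Y(2s))+\int_{\{|w|>2s\}}b\,dx.$$
By the inequalities of Hölder and Chebyshev, the last integral is at most $Cs^{-1/r'}$. Hence
$$Y(2s)\le\frac{2L}{2L+a}Y(s)+Cs^{-1/r'}.$$
Fix $\kappa>0$ with $2\kappa<\min\{1/r',\log_2(1+a/(2L))\}$. Iteration gives $Y(s)\le Cs^{-2\kappa}$ for $s\ge1$.

Next, $\int_\Omega\sigma\cdot\nabla(\chi w_s)=0$ gives
$$a\int_{\{|w|\le s\}}\chi|\nabla w|\,dx\le\int_\Omega\chi b\,dx+LY(s)+Ls\|\nabla\chi\|_1.$$
With $\varepsilon:=\|\chi\|_{W^{1,1}}$ it follows that
$$\int_\Omega\chi|\nabla w|\,dx\le C(\varepsilon^{1/r'}+s^{-2\kappa}+s\varepsilon).$$
If $0<\varepsilon\le1$, choose $s=\varepsilon^{-1/2}$. In the other cases the assertion is trivial. Q.E.D.

PROOF OF THEOREM 4.1. Fix $x_0\in\bar\Omega$ in case (i) and $x_0\in\Omega$ in case (ii). Take $X,\Gamma,\eta,t_0,\Phi_h$ as in section 3, with $B_{3R}(x_0)\subset\Omega$ in case (ii). By compactness it suffices to prove the assertions on $X\cap\Omega$. In case (i), existence and uniqueness follow from Example 2.1(b) and Theorem 3.1. In both cases let $(u_j)$ be a minimizing sequence converging to $u$ in $L^1$.

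*Step 1: (2.5) holds for $U_j=1_\Omega\nabla u_j$ and $\omega(t)=t^\alpha$.* In case (i) this is Lemma 3.3. In case (ii), both functions $v_\pm:=u_j\circ\Phi_{\pm h}^{-1}$ are feasible for $|h|\le t\le t_0$. Put
$$\zeta:=-(\nabla u_j\,h)\otimes\nabla\eta,\qquad F_\pm:=F(x\pm\eta h,\nabla u_j\pm\zeta).$$
We have $\nabla u_j(D\Phi_{\pm h})^{-1}=\nabla u_j\pm\zeta+O(t^2|\nabla u_j|)$ and $\det D\Phi_{\pm h}=1\pm h\cdot\nabla\eta$. Hence
$$J(v_+)+J(v_-)\le\int_\Omega\big[F_++F_-+(h\cdot\nabla\eta)(F_+-F_-)\big]dx+Ct^2\le2J(u_j)+Ct^\alpha.$$
The last step uses (4.1) and the bound $|F_+-F_-|\le Ct^{\min(\alpha,1)}(1+|\nabla u_j|)$. Since $J(v_-)\ge\iota$, (2.3) gives
$$\int_XE(x+h,\nabla u_j(x))\,dx\le J(v_+)-\iota\le2(J(u_j)-\iota)+Ct^\alpha.$$

*Step 2: identification of the multiplier.* By Example 2.1(b), Theorem 2.3 applies, just as in the proof of Theorem 3.1. Since $x_0$ was arbitrary, $u\in W^{1,1}(\Omega;\mathbb R^N)$. Moreover,
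$$\int_{X\cap\Omega}E_t(x,\nabla u(x))\,dx\le Ct^\alpha,\qquad0<t\le t_0. \tag{4.2}$$
At common Lebesgue points $x\in\Omega$ of $\sigma$ and $m$, we have $E_t(x,\xi)\to E(x,\xi)$ for all $\xi$ as $t\to0$. By Fatou's lemma, $E(x,\nabla u(x))=0$ a.e. on $X\cap\Omega$, and hence a.e. on $\Omega$. So $\sigma=D_\xi F(\cdot,\nabla u)$, and by convexity
$$\sigma\cdot\nabla u\ge F(x,\nabla u)-F(x,0)\ge a|\nabla u|-L. \tag{4.3}$$

It also follows that $E(y,\cdot)$ is the remainder in the first order Taylor expansion of $F(y,\cdot)$ at $\nabla u(y)$. Suppose that $s\ge1$, $|\nabla u(y)|\le s$ and $|\xi|>2s$. Then $\ell:=|\xi-\nabla u(y)|\ge|\xi|/2>s$, and (2.2) gives
$$E(y,\xi)\ge\lambda\int_0^{s/2}(\ell-\tau)(1+s+\tau)^{-\mu}d\tau\ge cs^{1-\mu}|\xi|. \tag{4.4}$$

*Step 3: application of Lemma 4.4.* Let $r:=1+\alpha/(2n)$.

In case (i), take $w:=u-u_0$ and $b:=L+2L|Z|$. The mollifications of $Z$ satisfy $\|Z-Z_t\|_1\le Ct^\alpha$ and $\|Z_t\|_\infty\le Ct^{-n}$. Hence $\int_{\{|Z|>s\}}|Z|\le Cs^{-\alpha/n}$ for large $s$, so $Z\in L^r(\Omega)$.

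In case (ii), take $w:=\eta u$ and $b:=L+2L|u||\nabla\eta|$. Then $b\in L^r(\Omega)$ by Sobolev's inequality.

By (4.3), Lemma 4.4 applies in both cases. On $X\cap\Omega$, $\nabla u$ equals $\nabla w+Z$ in case (i) and $\nabla w$ in case (ii). Estimating $\int\chi|Z|$ by Hölder's inequality, we obtain for all $\chi$ as in the lemma
$$\int_{X\cap\Omega}\chi|\nabla u|\,dx\le C\|\chi\|_{W^{1,1}}^\kappa. \tag{4.5}$$

*Step 4: decay of the tails.* For $s\ge1$ and $0<t\le t_0$ put
$$\Sigma_s:=\{y\in\Omega:|\nabla u(y)|>s\},\qquad M(s):=\int_{X\cap\Sigma_s}|\nabla u|\,dx,\qquad\chi(x):=\frac1{|t\Gamma|}\int_{t\Gamma}1_{\Sigma_s}(x+h)\,dh.$$
The function $\chi$ is the convolution of $1_{\Sigma_s}$ with a probability density whose derivative has total variation $C/t$. So it is Lipschitz, takes values in $[0,1]$, and satisfies $\|\chi\|_{W^{1,1}}\le C|\Sigma_s|/t$.

For $x\in X\cap\Sigma_{2s}$, (4.4) gives
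$$E_t(x,\nabla u(x))\ge cs^{1-\mu}(1-\chi(x))|\nabla u(x)|.$$
Together with (4.2) and (4.5), this yields
$$M(2s)\le Cs^{\mu-1}t^\alpha+C\big(|\Sigma_s|/t\big)^\kappa. \tag{4.6}$$

Suppose first that $\mu<1+\alpha$. Fix $\beta$ with $(\mu-1)/\alpha<\beta<1$, and take $t=s^{-\beta}$ for large $s$. Since $|\Sigma_s|\le C/s$, (4.6) gives $M(s)\le Cs^{-2\gamma}$, where
$$2\gamma:=\min\{\alpha\beta-\mu+1,\ \kappa(1-\beta)\}>0.$$
So $\int_1^\infty s^{\gamma-1}M(s)\,ds<\infty$, which means $|\nabla u|^{1+\gamma}\in L^1(X\cap\Omega)$.

Suppose now that $\mu=1+\alpha$. Since $\sum_i2^i|\Sigma_{2^i}|\le2\|\nabla u\|_1$, for every large integer $l$ there is $s=2^i$ with $l\le i<2l$ and $s|\Sigma_s|\le C/l$. Taking $t=l^{-1/2}/s$ in (4.6), we find
$$M(4^l)\le M(2s)\le Cl^{-\alpha/2}+Cl^{-\kappa/2}.$$
Hence $M(s)\le C(\log s)^{-2\gamma}$ for $s\ge2$, with $\gamma:=\min(\alpha,\kappa)/4$. So $\int_2^\infty s^{-1}(\log s)^{\gamma-1}M(s)\,ds<\infty$, which means $|\nabla u|\log^\gamma(2+|\nabla u|)\in L^1(X\cap\Omega)$. Q.E.D.
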